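# $K_{3,3}$ Minors and the Limits of Flow Without Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected maximum-flow problem with $n$ nodes and return edge $e$, in which the capacity of an edge is learned only when the edge is saturated, and flow sent along a path cannot be cancelled. By a theorem of Wagner, a maximum flow can still be found if no $K_{3,3}$ minor contains $e$. It is shown here that if $K_{3,3}$ is replaced by any 3-connected graph $H$ that is not one of its minors, then every algorithm for this problem, even a randomized one, loses a factor of $\Omega(n^{1/240})$ in the worst case. For deterministic algorithms that saturate each path they use, the factor is $\Omega(n^{\alpha})$, where $\alpha=0.5597\ldots$, and this exponent is exact when $H$ is $K_{3,3}$ plus an edge. The randomized bound comes from a recursive construction of networks whose capacity is hard to tell from infinite until it has been used up.

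*Key words:* Maximum flow, $K_{3,3}$ minor, Online algorithms, Lower bounds

## 1. Introduction

Following Wagner [10], an instance of the undirected maximum-flow problem is written $(G,e,u)$. Here $G$ is a graph on $n$ nodes, $e=st$ is a *return* edge that joins the source to the sink and carries no flow, and $u$ gives every other edge a nonnegative real capacity. The maximum-flow value is denoted $\mathrm{val}(u)$.

The original algorithm of Ford and Fulkerson [3], for planar $G$, never cancels flow, and it chooses its paths knowing only which edges are saturated. These two features suggest the following model. A *router* knows $(G,e)$, but not $u$. In each step it names an $st$-path $P$ of $G\backslash e$ and a *request* $\delta\in(0,\infty]$. The amount sent is the minimum of $\delta$ and the unused capacities of the edges of $P$, and it is added permanently to the *load* of each of these edges. The router is told each amount sent, and it always knows which edges are saturated. It must stop after finitely many steps, but its computation is otherwise unrestricted.

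A *greedy rule* is a deterministic router all of whose requests are infinite. A *randomized* router is a probability distribution over deterministic ones. The *ratio* of a router on $(G,e)$ is the supremum, over all $u$ with $\mathrm{val}(u)>0$, of $\mathrm{val}(u)$ divided by the expected total amount sent. In particular, $u$ does not depend on the router's random choices.

In these terms, Ford and Fulkerson gave a greedy rule of ratio one for planar $G$. They also observed that their argument fails on $K_{3,3}$. Wagner [10] determined the structure of the graphs in which no $K_{3,3}$ minor contains $e$, and solved the maximum-flow problem on them in linear time. He later showed that the Ford–Fulkerson rule extends to the same graphs [11]. Linear time cannot be improved, but one may ask whether a larger graph $H$ could be excluded in place of $K_{3,3}$, perhaps at the price of a constant or logarithmic loss.

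This paper answers that question for routers and 3-connected $H$. If $H$ is not a minor of $K_{3,3}$, then there are graphs with no $H$ minor on which every randomized router has ratio $\Omega(n^{1/240})$. For greedy rules the bound is $\Omega(n^\alpha)$, where
$$\alpha=\frac{\log(1+\sqrt2)}{\log(2+2\sqrt2)}=0.5597\ldots,$$
and it is tight when $H$ is the graph $K_{3,3}^+$ obtained by joining two non-adjacent nodes of $K_{3,3}$. Thus, adding one edge to the excluded minor changes the best greedy ratio from $1$ to $\Theta(n^\alpha)$. If $H$ is $K_5$ or $K_{3,4}$, the best worst-case ratio of a deterministic router is $\Theta(n)$. None of these results bounds running time. Indeed, the examples have tree-width at most three, so their maximum-flow values can be found in linear time when the capacities are known [4].

The closest earlier work is [3], [10] and [11], together with that of Matuschke and Peis [7], who explain the planar rule by a lattice structure on paths and show limits to the existence of such a structure. All of it concerns exact solutions. Recursive edge replacement is a familiar source of online lower bounds; see Imase and Waxman [5]. Bartal, Fiat, and Leonardi [1] obtained polynomial lower bounds for randomized online routing in a different setting, where the capacities are known and the terminal pairs arrive online.

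Section 2 collects the graph theory that is needed. Section 3 treats deterministic routers. Section 4 is a short section containing a product inequality, which Section 5 uses to prove the main result, the randomized lower bound. Section 6 lists what remains open.

## 2. Graph composition

Graphs may have parallel edges, except that a *3-connected* graph is understood to be simple and to have at least four nodes. A *network* $N$ is a graph with two distinct terminals $s$ and $t$ that are joined by at least one path. The graph obtained by adding the return edge is $N+e$. A *path of $N$* always means an $st$-path, and a *cut* is a set of edges meeting every path. Define
$$\kappa(N)=\min_P\max_D|P\cap D|,$$
where $P$ ranges over the paths and $D$ over the inclusion-minimal cuts of $N$.

The minimal cuts of $N$ are the sets $D$ for which $D\cup\{e\}$ is a minimal edge cut of $N+e$. Edges outside the block of $N+e$ containing $e$ lie in no path and in no minimal cut. The main theorem of Wagner [11] can therefore be stated as follows.

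THEOREM 1. *If no $K_{3,3}$ minor of $N+e$ contains $e$, then $\kappa(N)=1$.* $\square$

Let $J$ be a network, and let $N_f$ be a network for each edge $f$ of $J$. To *substitute* these networks into $J$ is to replace each $f$ by a copy of $N_f$, identifying its terminals with the ends of $f$. Substitution into a network that is just a path is *series composition*.

LEMMA 1. *If $N$ is obtained by substituting the networks $N_f$ into $J$, then*
$$\kappa(N)=\min_P\max_D\sum_{f\in P\cap D}\kappa(N_f),$$
*where $P$ and $D$ range over the paths and minimal cuts of $J$.*

*Proof.* A path of $N$ consists of a path of $N_f$ for each edge $f$ of some path of $J$. Hence, a set is a cut of $N$ exactly when the edges $f$ for which it contains a cut of $N_f$ form a cut of $J$. So a minimal cut of $N$ consists of a minimal cut of $N_f$ for each edge $f$ of some minimal cut of $J$. The choices in different networks $N_f$ are independent, and the formula follows. $\square$

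Let $K$ be the network with the four *outer* edges $sa_i$ and $b_jt$ and the four *middle* edges $a_ib_j$, where $i,j\in\{1,2\}$. Then $K+e$ is $K_{3,3}$. The four edges leaving a set $\{s,a_i,b_j\}$ form a *skew* cut. There are four skew cuts.

LEMMA 2. *Each skew cut is a minimal cut, and each edge of $K$ lies in exactly two skew cuts. Each path of $K$ has two outer edges and a middle edge in a common skew cut.*

*Proof.* Both $\{s,a_i,b_j\}$ and its complement induce connected subgraphs, which gives minimality. If $i$ and $j$ are chosen uniformly, each edge leaves $\{s,a_i,b_j\}$ with probability $1/2$. Finally, suppose a path begins with $sa_i$ and ends with $b_jt$. Both edges leave $\{s,a_{3-i},b_j\}$, and so does some edge of the subpath from $a_i$ to $b_j$. $\square$

A *$K$-network* is one that can be built from single edges by repeated series composition and substitution into $K$. The next lemma uses two standard facts about a graph formed by gluing two graphs along an edge. Each of its 3-connected minors is a minor of one of the two, and its tree-width is the larger of their tree-widths.

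LEMMA 3. *If $N$ is a $K$-network, then $N+e$ has tree-width at most three, and each 3-connected minor of $N+e$ is a minor of $K_{3,3}$.*

*Proof.* If $N$ is obtained by substituting the networks $N_f$ into $J$, then $N+e$ is a subgraph of the graph formed by gluing each $N_f+f$ to $J+e$ along $f$. Here $J+e$ is a cycle or $K_{3,3}$, so induction applies. $\square$

The last lemma of the section is needed only for the upper bound in Section 3.

LEMMA 4. *Let $G$ be a 3-connected graph other than $K_{3,3}$. If some $K_{3,3}$ minor of $G$ contains $e$, then so does some $K_{3,3}^+$ minor.*

*Proof.* Since $K_{3,3}$ is cubic, $G$ has a $K_{3,3}$ subdivision $S$ containing $e$. First, suppose that no edge is subdivided in $S$. Then $G$ has either a further edge joining two nodes of $S$, or a further node. In the latter case, three paths, disjoint except at that node, join it to $S$, and two of them end on the same side of $S$. Either case gives the required minor.

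Now suppose that some branch path $Q$ of $S$, with ends $a$ and $b$, has an internal node. Since $G\backslash\{a,b\}$ is connected, a path internally disjoint from $S$ joins an internal node $v$ of $Q$ to a node $w$ of $S$ not on $Q$. If $w$ is internal to a branch path $Q'$, it can be assumed that $e\notin Q'$, by exchanging the roles of $Q$ and $Q'$ if necessary. In that case, contract the subpath from $w$ to an end of $Q'$ not on $Q$.

Up to symmetry, $G$ thus has the following minor: $K_{3,3}$ with sides $\{a,a',a''\}$ and $\{b,b',b''\}$, with $ab$ subdivided by $v$, and with an added edge $vb'$. Moreover, $e$ can be retained as one of its edges. If $e\ne vb$, contract $vb$. If $e=vb$, contract $ab''$, so that $\{v,a',a''\}$ becomes one side. In both cases the result is $K_{3,3}^+$ and contains $e$. $\square$

## 3. Deterministic routers

Let $\kappa^*(N)$ be the maximum of $\kappa(N')$ over all subgraphs $N'$ of $N$ that contain an $st$-path. The upper bound in the next proposition is the argument of Ford and Fulkerson [3], with multiple crossings allowed.

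PROPOSITION 1. *The least ratio of a greedy rule on $N$ is $\kappa^*(N)$.*

*Proof.* Consider the rule that, while the subgraph $N'$ of unsaturated edges contains a path, uses a path attaining $\kappa(N')$. Sending $\delta$ units along it lowers the unused capacity of each minimal cut of $N'$ by at most $\kappa^*(N)\delta$. By the max-flow min-cut theorem, the maximum-flow value for the unused capacities falls by at most the same amount. Each step saturates an edge, and at the end this value is zero. So the ratio is at most $\kappa^*(N)$.

Conversely, fix a greedy rule of finite ratio. Let $N'$ attain $\kappa^*(N)$, and let $m$ be its number of edges. On all capacity vectors with support $E(N')$, the first path $P$ of $N'$ that the rule uses is the same. Choose a minimal cut $D$ of $N'$ with $|P\cap D|\ge\kappa^*(N)$. Assign capacity $1$ to the edges of $P\cap D$, capacity $\varepsilon>0$ to the rest of $D$, and capacity $m$ to the rest of $N'$. Every other minimal cut of $N'$ has an edge outside $D$, so the maximum-flow value is at least $|P\cap D|$. The rule sends one unit along $P$, and at most $m\varepsilon$ afterwards. Let $\varepsilon$ tend to zero. $\square$

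In particular, every network has a greedy rule of ratio at most $n-1$.

THEOREM 2.

(i) *For every $n\ge2$, there is a $K$-network with at most $n$ nodes on which every greedy rule has ratio $\Omega(n^\alpha)$.*

(ii) *If $N$ has $n$ nodes and no $K_{3,3}^+$ minor of $N+e$ contains $e$, then some greedy rule on $N$ has ratio at most $(2n-3)^\alpha$.*

(iii) *Let $H$ be $K_{3,4}$ or a simple 4-connected graph. For every $n\ge4$, there is a network $N$ with at most $n$ nodes such that no $H$ minor of $N+e$ contains $e$, and every deterministic router on $N$ has ratio at least $(n-1)/4$.*

By Lemma 3, the examples in (i) exclude every 3-connected graph that is not a minor of $K_{3,3}$, including $K_{3,3}^+$.

*Proof.* Put $p=(\sqrt2-1)/2$. Then
$$p^{1-\alpha}=\tfrac12\qquad\text{and}\qquad 2p^\alpha+p^{2\alpha}=4p+4p^2=1.$$

(i) For $0<w\le1$, let $T(w)$ be a single edge. For $w>1$, obtain $T(w)$ from $K$ by substituting $T(pw)$ for each outer edge and $T(p^2w)$ for each middle edge. By induction, $T(w)$ has at most $w/p^2$ edges whenever $w>p^2$. Also, $\kappa(T(w))\ge w^\alpha$. This is clear for $w\le1$, and for $w>1$, Lemmas 1 and 2 give
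$$\kappa(T(w))\ge2(pw)^\alpha+(p^2w)^\alpha=w^\alpha.$$
Now take $w$ proportional to $n$ and apply Proposition 1.

(ii) The hypothesis passes to subgraphs, so it suffices to show that $\kappa(N)\le(2n-3)^\alpha$. The proof is by induction on the number of edges. It can be assumed that $N+e$ is a single block and that $N$ has at least two edges.

By Tutte's decomposition of 2-connected graphs [9], $N$ is obtained by substituting smaller networks $N_f$ into a network $J$, where $J+e$ is a cycle, a set of parallel edges, or 3-connected. The graph $J+e$ is a minor of $N+e$ containing $e$. So is each $N_f+e$, because $J+e$ has a cycle through $e$ and $f$. Hence $\kappa(N_f)\le(2n_f-3)^\alpha$, where $n_f$ is the number of nodes of $N_f$.

If no $K_{3,3}$ minor of $J+e$ contains $e$, then Theorem 1 and Lemma 1 give $\kappa(N)\le\max_f\kappa(N_f)$, which suffices. Otherwise $J=K$, by Lemma 4, and then $\sum_f(2n_f-3)=2n-4$. Put $p_f=p$ for outer edges and $p_f=p^2$ for middle edges, so that $\sum_fp_f=1$. A uniformly chosen three-edge path of $K$ uses $f$ with probability $p_f^{1-\alpha}$. By Lemma 1 and Hölder's inequality,
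$$\kappa(N)\le\sum_fp_f^{1-\alpha}(2n_f-3)^\alpha\le(2n-4)^\alpha.$$

(iii) Let $k=\lfloor(n-2)/2\rfloor$. Take disjoint two-node layers $V_1,\ldots,V_k$, put $V_0=\{s\}$ and $V_{k+1}=\{t\}$, and join every two nodes in consecutive layers. The resulting network $N$ is a subgraph of a graph formed by gluing triangles and copies of $K_4$ along edges. So it has no 3-connected minor on five or more nodes. For every edge $f$ of $H$, the graph $H\backslash f$ does have such a minor. Therefore, no $H$ minor of $N+e$ contains $e$.

Run a deterministic router with all capacities equal to $k+1$. If it sends less than one unit, the claim holds. Otherwise, let $x$ be the vector of loads at the moment, possibly within a step, when the total sent reaches one. Every path has at least $k+1$ edges, so the loads sum to at least $k+1$.

Choose one node uniformly from each of $V_1,\ldots,V_k$. The edges leaving the set formed by $s$ and the chosen nodes are a minimal cut, and this cut contains any given edge with probability $1/2$. Hence some minimal cut $D$ has $x(D)\ge(k+1)/2$.

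Change the capacity of each $f\in D$ to $x_f+\varepsilon$. The maximum-flow value is at least $(k+1)/2$. No edge is saturated up to the chosen moment, so the router behaves as before until then. Afterwards it can send at most $|D|\varepsilon$. Its ratio is therefore at least $(k+1)/2\ge(n-1)/4$. $\square$

## 4. A product inequality

The capacities in Section 3 were chosen in response to the router's behavior. Against a randomized router they must be drawn in advance. Two capacity values will suffice.

A *marking* of a network declares each edge *fragile* (capacity one) or *solid* (infinite capacity). A *prior* is a probability distribution on markings. A *position* $\pi$ records the amount sent so far along each path, together with the marks of exactly those edges whose load is at least one. The total amount sent is denoted $|\pi|$.

A *move* sends a finite positive amount along one path, in such a way that every edge not known to be solid still has load at most one. The marks of the edges whose load has just reached one are then revealed. A position is *closed* if the edges known to be fragile contain a cut, and *open* otherwise. No move is possible from a closed position.

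A *strategy* is a finite decision tree of moves. Unless stated otherwise, it starts with nothing sent. For a prior $A$, let $A(\pi)$ be the probability that the marking agrees with the marks recorded in $\pi$. A node of the tree with position $\pi$ is reached exactly when this agreement holds, and so with probability $A(\pi)$.

Suppose $N$ is obtained by substituting $N_1,\ldots,N_r$ into some network. A position $\pi$ of $N$ induces a position $\pi_i$ of each $N_i$, and a move in $N$ induces at most one move in each $N_i$. The next proposition is in the spirit of the product theorems for decision trees of Nisan, Rudich, and Saks [8]; Drucker [2] uses a martingale argument in that setting.

PROPOSITION 2. *Let $N_1,\ldots,N_r$ be marked independently, according to given priors. For each $i$, let $\varphi_i$ be a bounded nonnegative function on the positions of $N_i$, whose expected value at the end of every strategy on $N_i$ is at most $c_i$. Then the final position $\pi$ of every strategy on $N$ satisfies*
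$$\mathbf E\prod_i\varphi_i(\pi_i)\le\prod_ic_i.$$

*Proof.* Let $\rho$ be a position of $N_i$ whose marks have positive probability. Define $W_i(\rho)$ to be the supremum of the expected final value of $\varphi_i$ over all strategies starting at $\rho$, with the marking conditioned to agree with $\rho$. Then $W_i\ge\varphi_i$, and $W_i\le c_i$ at the initial position. No move increases $W_i$ in expectation, since each of its finitely many outcomes can be followed by a nearly optimal strategy.

Consider a node of the strategy on $N$ that has position $\pi$ and is reached with positive probability. Reaching it means that, for each $i$, the marking of $N_i$ agrees with $\pi_i$. Conditioned on this event, the markings are still independent. The induced moves are determined by the node, and the outcome in $N_i$ depends only on the marking of $N_i$. Hence the move does not increase $\prod_iW_i(\pi_i)$ in expectation. Induction over the tree completes the proof. $\square$

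Taking $\varphi_i=1$ for all but one $i$ shows that a bound on one network remains valid when that network is part of a larger one.

## 5. A randomized lower bound

The following theorem is the main result. Its first assertion is due to Wagner [11], and is included to complete the dichotomy.

THEOREM 3. *Let $H$ be a 3-connected graph.*

(i) *If $H$ is a minor of $K_{3,3}$ and no $H$ minor of $N+e$ contains $e$, then some greedy rule on $N$ has ratio one.*

(ii) *If $H$ is not a minor of $K_{3,3}$, then for all sufficiently large $n$ there is a network $N$ with at most $n$ nodes, such that $N+e$ has no $H$ minor and every randomized router on $N$ has ratio $\Omega(n^{1/240})$. The graph $N+e$ is simple and has tree-width at most three. The bound holds even if the router is told the maximum-flow value $U$ and every capacity is $1$ or $U$.*

A router on $K$ that does not know which skew cut is the bottleneck wastes part of that cut by crossing it three times. The aim is to repeat this loss at every level of a recursive substitution. The difficulty is that a substituted network, unlike a single edge, may reveal that its capacity is finite long before that capacity is used up. The proof prevents this by hiding a few finite networks in a long series of similar networks of infinite capacity. The second-moment calculation involved is the usual one for detecting sparse mixtures; see Ingster [6].

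Let $A$ and $B$ be priors on the same network. Say that $B$ *covers* $A$ if every open position with $A(\pi)>0$ has $B(\pi)>0$. Define the *likelihood ratio* by $L(\pi)=A(\pi)/B(\pi)$ if $\pi$ is open and $B(\pi)>0$, and by $L(\pi)=0$ otherwise. It takes finitely many values. If $B$ covers $A$, then
$$A(\pi)=L(\pi)B(\pi)\quad\text{for every open }\pi.\tag{1}$$
Summing over the leaves of any strategy shows that its final position satisfies
$$\mathbf E_B\,L(\pi)\le1.\tag{2}$$

A triple $(N,A,B)$ is an *$(F,\tau)$-trap* if it has the following three properties.

*Property $T_1$:* Every marking in the support of $A$ has maximum-flow value at least $F$, and every marking in the support of $B$ has a path of solid edges.

*Property $T_2$:* Under $A$, every strategy sends more than $\tau$ with probability at most $0.01$.

*Property $T_3$:* $B$ covers $A$, and the final position of every strategy satisfies $\mathbf E_B\,L(\pi)^2\le1.01$.

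A single edge that is fragile under $A$ and solid under $B$ is a $(1,1)$-trap, since $L\le1$ at every position. The next two lemmas turn an $(F,\tau)$-trap into a $(4F,11\tau/3)$-trap.

Given an $(F,\tau)$-trap $(N,A,B)$, let $N'$ be obtained by substituting a copy of $N$ for every edge of $K$. Define two priors on $N'$.

- For $A'$, choose a skew cut $D$ uniformly. Mark the four copies in $D$ according to $A$ and the other four according to $B$, independently.
- For $B'$, choose a skew cut $D$ and an edge $f\in D$ uniformly. Mark the three copies in $D-\{f\}$ according to $A$ and the other five according to $B$, independently.

Let $L'$ be the likelihood ratio of $A'$ and $B'$.

LEMMA 5.

(a) *Under $A'$ the maximum-flow value is at least $4F$, and under $B'$ there is a solid path.*

(b) *Under $A'$, every strategy sends more than $11\tau/3$ with probability at most $0.93$.*

(c) *$B'$ covers $A'$, and every strategy satisfies $\mathbf E_{B'}L'(\pi)^2\le17$.*

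*Proof.* (a) Under $A'$, the copies in $D$ have total capacity at least $4F$. Every other minimal cut of $K$ has an edge outside $D$, whose copy has a solid path. Under $B'$, the edges outside $D-\{f\}$ contain a path of $K$, because $D$ is minimal.

(b) Fix a strategy, and put $\theta=2\tau/3$. By splitting a move in two where necessary, it can be assumed that every run sending at least $\theta$ passes through a position of total exactly $\theta$. Let $\pi$ be that position, or the final position if the run sends less. Stopping at $\pi$ defines another strategy.

If $|\pi|=\theta$, the amounts sent through the eight copies sum to at least $3\theta$. By Lemma 2, there is a skew cut whose four copies have together carried at least $3\theta/2=\tau$. Fix one such cut, depending only on $\pi$, and call it $D(\pi)$. Define two events.

- $X$ is the event that $|\pi|=\theta$, that $D\ne D(\pi)$, and that $\pi_f$ is open for every $f\in D$.
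- $Y$ is the event that some copy in $D$ carries more than $\tau$ by the end of the full run.

*Claim: If neither $X$ nor $Y$ occurs, the run sends at most $\theta+3\tau=11\tau/3$.*

*Proof of Claim:* It can be assumed that $|\pi|=\theta$. Every path passes through a copy in $D$. If one of these copies is closed at $\pi$, it never carries more than $\theta$, and the other three together carry at most $3\tau$. Otherwise $D=D(\pi)$. Then the four copies have carried at least $\tau$ at $\pi$ and at most $4\tau$ at the end, so at most $3\tau$ is sent after $\pi$. *End of Claim.*

Conditioning on $D$ and applying Proposition 2 with Property $T_2$ gives $\Pr(Y)\le0.04$.

To bound $\Pr(X)$, consider a second experiment, in which all eight copies are marked independently according to $B$, and $D$ is a uniform skew cut independent of the marking. Write $\Pr_0$ and $\mathbf E_0$ for this experiment. In it, $D$ is independent of $\pi$, so $\Pr_0(X)\le3/4$. Proposition 2 and Property $T_3$, applied for each fixed $D$, give
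$$\mathbf E_0\prod_{f\in D}L(\pi_f)^2\le1.01^4.$$

In the original experiment, a given cut $D$ and a given leaf $\pi$ of the stopped strategy occur together with probability
$$\frac14\prod_{f\in D}A(\pi_f)\prod_{f\notin D}B(\pi_f).$$
On $X$, equation (1) applies to each $\pi_f$ with $f\in D$. By the Cauchy–Schwarz inequality,
$$\Pr(X)=\mathbf E_0\Big[\mathbf 1_X\prod_{f\in D}L(\pi_f)\Big]\le\sqrt{3/4}\cdot1.01^2<0.89.$$
Together with the Claim and the bound on $\Pr(Y)$, this proves (b).

(c) For a position $\pi$ of $N'$, let $a_D(\pi)$ be the probability of its marks under $A'$ given $D$. Let $b_{D,f}(\pi)$ be their probability under $B'$ given $D$ and $f$. Thus,
$$A'(\pi)=\frac14\sum_Da_D(\pi),\qquad B'(\pi)=\frac1{16}\sum_{D,f}b_{D,f}(\pi),$$
where the second sum is over the sixteen pairs with $f\in D$.

Suppose $\pi$ is open. Then each skew cut $D$ has an edge $f$ for which $\pi_f$ is open. For this edge, (1) gives $a_D(\pi)=L(\pi_f)\,b_{D,f}(\pi)$. Therefore,
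$$A'(\pi)\le\frac14\sum_{D,f}L(\pi_f)\,b_{D,f}(\pi).$$
In particular, $B'$ covers $A'$. By the Cauchy–Schwarz inequality,
$$A'(\pi)^2\le B'(\pi)\sum_{D,f}L(\pi_f)^2\,b_{D,f}(\pi).$$
Hence every position, open or closed, satisfies
$$L'(\pi)^2B'(\pi)\le\sum_{D,f}L(\pi_f)^2\,b_{D,f}(\pi).$$

Sum this inequality over the leaves of a strategy. Given $D$ and $f$, the copies are marked independently and copy $f$ has prior $B$. By Proposition 2 and Property $T_3$, each of the sixteen pairs contributes at most $1.01$. The total is less than $17$. $\square$

Lemma 5 widens the gap between capacity and throughput, but weakens the constants in Properties $T_2$ and $T_3$. One series composition restores both.

Let $M=10^8$ and $\eta=10^{-6}$; what matters is that $\eta M$ is large and $\eta^2M$ is small. Let $N''$ be the series composition of $M$ copies of $N'$. Under $B''$, the copies are marked independently according to $B'$. Under $A''$, they are marked independently according to the mixture $(1-\eta)B'+\eta A'$.

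LEMMA 6. *The triple $(N'',A'',B'')$ is a $(4F,11\tau/3)$-trap.*

*Proof.* The maximum-flow value of a series composition is the least of the values of its parts. So Property $T_1$ follows from Lemma 5(a).

By Lemma 5(b), a strategy on one copy of $N'$, marked according to the mixture, sends more than $11\tau/3$ with probability at most $1-0.07\eta$. All flow through $N''$ passes through every copy. Proposition 2, applied to indicator functions, shows that a strategy on $N''$ sends more than $11\tau/3$ with probability at most
$$(1-0.07\eta)^M\le\exp(-7)<0.01.$$
This is Property $T_2$.

If a position $\pi$ of $N''$ is open, then so is every $\pi_i$. By Lemma 5(c) and (1),
$$A''(\pi)=B''(\pi)\prod_{i=1}^M\big(1-\eta+\eta L'(\pi_i)\big).$$
Thus $B''$ covers $A''$, and at every position their likelihood ratio $L''$ is at most the displayed product over $i$. By (2) and Lemma 5(c), every strategy on a single copy of $N'$ satisfies
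$$\mathbf E_{B'}(1-\eta+\eta L')^2\le(1-\eta)^2+2\eta(1-\eta)+17\eta^2=1+16\eta^2.$$
Proposition 2 now gives
$$\mathbf E_{B''}L''(\pi)^2\le(1+16\eta^2)^M\le\exp(0.0016)<1.01,$$
which is Property $T_3$. $\square$

*Proof of Theorem 3.* (i) Since $K_{3,3}$ is edge-transitive, a $K_{3,3}$ minor containing $e$ would yield an $H$ minor containing $e$. So there is none, in $N+e$ or in any of its subgraphs. Theorem 1 gives $\kappa^*(N)=1$, and Proposition 1 applies.

(ii) Fix $j\ge1$, and put $U=4^j$ and $\tau=(11/3)^j$. Starting from a single edge and applying Lemma 6 $j$ times produces a $(U,\tau)$-trap $(N_j,A_j,B_j)$, where $N_j$ is a $K$-network with $(8\cdot10^8)^j$ edges. Let $R$ be the series composition of $j$ copies of $N_j$, marked independently according to $A_j$. By Proposition 2 and Property $T_2$, every strategy on $R$ sends more than $\tau$ with probability at most $100^{-j}$.

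Let $N$ be the series composition of $R$ and one further edge $g$. Then $N+e$ is simple. By Lemma 3, it has tree-width at most three and no $H$ minor. Give capacity $1$ to the fragile edges, and capacity $U$ to the solid edges and to $g$. By Property $T_1$, a cut consisting of fragile edges has at least $U$ of them. So the maximum-flow value is always exactly $U$.

A deterministic router on $N$ is simulated by a strategy on $R$ as follows. Because of $g$, the total sent never exceeds $U$. Each request can therefore be truncated to the unused capacity of $g$, after which the solid edges impose no restriction. Divide each step into finitely many moves by pausing whenever a load reaches one. Everything that the router is told is determined by the positions reached. There are finitely many markings, and the router stops on each, so the resulting tree is finite.

It follows that the expected amount sent by every deterministic router is at most
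$$\tau+100^{-j}U\le2\tau.$$
The same bound holds for a randomized router, averaged over the marking. As in Yao's principle [12], some fixed marking then holds its expected total to at most $2\tau$. Its ratio is thus at least $U/(2\tau)=\frac12(12/11)^j$.

Finally, $N$ has at most $j(8\cdot10^8)^j+2$ nodes. Choose $j$ as large as possible subject to this number being at most $n$. Since $(12/11)^{240}>10^9$, it follows that $n=O\big((12/11)^{240j}\big)$, and so the ratio is $\Omega(n^{1/240})$. $\square$

## 6. Open problems

No attempt was made to optimize the exponent $1/240$. When $H=K_{3,3}^+$, Theorems 2 and 3 place the best worst-case randomized ratio between $\Omega(n^{1/240})$ and $O(n^\alpha)$, and its exact order is not determined here. The classification is also incomplete for graphs $H$ that are not 3-connected. The lower bounds of Theorems 2(i) and 3(ii) apply whenever $H$ has a 3-connected minor that is not a minor of $K_{3,3}$. It remains to decide which of the other graphs $H$ allow a bounded ratio.
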